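Claude

*Autonomous unpublished manuscript*

*Research article*

# A short convergence proof for the synchronous consensus multiplier method with fixed normals and strongly convex costs

**Abstract:** Xue and Chen proved that their consensus multiplier method converges when the updates are synchronous and exact, the contact normals are fixed, the costs are strongly convex, and a saddle point exists. We give a shorter, self-contained proof under these assumptions. With a suitable additive constant, the objective of the local subproblem takes the value of the Lyapunov function at the solution. Comparing this value with the minimum gives the descent inequality, with the original constants, after one square is rewritten. The same comparison at an arbitrary point identifies the limit of the multipliers. The proof uses no gradient or subgradient of the costs, no three-point identity, and no reformulation as an operator splitting. It also covers nonsmooth costs, nonpolyhedral closed convex sets, and zero proximal weights.

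**Keywords:** alternating direction method of multipliers; consensus optimization; fixed normals; quadratic growth; Fejér monotonicity

**Mathematics Subject Classification:** 90C25, 65K05

## 1. Introduction

Collision avoidance between agents leads to reverse-convex constraints, which keep pairs of positions a prescribed distance apart. Xue and Chen [1] assign these constraints to copies of the positions and enforce consensus with multipliers. Fixing a unit normal for each constraint replaces it by a halfspace. The resulting program is convex, and the synchronous iteration is a proximal alternating direction method of multipliers (ADMM).

We take the main theorem of [1] to be its Theorem 6.6. For strongly convex costs and exact updates, it shows that a weighted distance $D^k$ to any saddle point decreases by an explicit amount, and that the whole primal–dual sequence converges. Only the appendices of [1] were available to us, so we have read the hypotheses and conclusions from the proof in its Appendix B.5. Theorem 4.1 below retains every term of the descent inequality derived there.

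Our proof rests on one observation: **$D^k$ is the value of the next local objective at the solution.** The quadratic growth of that objective about its minimizer then produces $D^{k+1}$ and the decrease together. There is no need to compute $D^k-D^{k+1}$ and match it against optimality conditions.

The contribution is this argument. The convergence statement belongs to established ADMM theory, and we use no result of [1] to prove it. We make no claim about delayed updates, averaged edge-wise copies, or refreshed normals.

Section 2 reviews earlier proofs, and Section 3 defines the problem. Section 4 states the results and gives a roadmap. Appendix A lists the iteration, and Appendix B contains the proofs.

## 2. Related work

**Proofs from optimality conditions.** ADMM originates in [2,3], and proximal terms were introduced in [4]. The standard direct analyses [5–7] write first-order conditions for both subproblems, add the saddle conditions, and convert the resulting inner products into differences of squared distances. The proof in [1] is of this kind. Our Lyapunov function is the one used in this line of work. Deng and Yin [7] also include the gain from strong convexity.

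**Proofs by reformulation.** A second approach identifies ADMM with Douglas–Rachford splitting or a proximal point method [8]. Svaiter [9] gives a short Fejér argument for Douglas–Rachford splitting; applying it here first requires such an identification. Lu and Yang [10] write ADMM as a proximal point step with a singular block matrix and then obtain an ergodic gap bound in four lines. That bound does not give convergence of the iterates, and its seminorm controls only a combination of the copy and the multiplier. Sun, Yuan, Zhang, and Zhao [11] treat the iterates through the degenerate proximal point theory of [12] and a Lipschitz estimate for the associated inverse operator.

**Proofs from function values.** Lemma B.1 below is the standard growth inequality of proximal analysis; see Chen and Teboulle [13]. The closest precedent in technique is the work of Chambolle and Pock [14], who apply it to both steps of their primal–dual method. Lemma B.1 of [1] is a related comparison with the previous iterate, although the proof of Theorem 6.6 does not use it. Moving a solution to the origin is routine, and our final subsequence argument is Opial's [15]. We have not seen the descent inequality derived by identifying $D^k$ with a value of the local objective. The ingredients themselves are all classical.

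## 3. Problem formulation

### 3.1. The fixed-normal program

Each of finitely many agents $i$ has a variable $z_i\in\mathbb R^{n_i}$, an affine position map $P_i:\mathbb R^{n_i}\to\mathbb R^{m_i}$, and a copy $y_i\in\mathbb R^{m_i}$. Put $Pz=(P_iz_i)_i$, $f(z)=\sum_i f_i(z_i)$, and $\mathcal Z=\prod_i\mathcal Z_i$. The program is

$$
\min\{f(z):\ z\in\mathcal Z,\ y\in\mathcal Y,\ Pz=y\}. \tag{3.1}
$$

For nonnegative weights $w=(w_i)$, write $\langle a,b\rangle_w=\sum_iw_i\langle a_i,b_i\rangle$ and $\|a\|_w^2=\langle a,a\rangle_w$. Products and quotients such as $\rho u$ and $\lambda/\rho$ are taken blockwise.

A triple $(z^\star,y^\star,\lambda^\star)$ is a *saddle point* if $z^\star\in\mathcal Z$, $y^\star=Pz^\star\in\mathcal Y$, and

$$
f(z)+\langle\lambda^\star,Pz\rangle\ge f(z^\star)+\langle\lambda^\star,Pz^\star\rangle\qquad(z\in\mathcal Z), \tag{3.2}
$$

$$
\langle\lambda^\star,y-y^\star\rangle\le0\qquad(y\in\mathcal Y). \tag{3.3}
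$$

For differentiable convex costs, these are equivalent to the saddle inequalities of [1].

**Assumption 3.1.** The sets $\mathcal Z_i$ and $\mathcal Y$ are nonempty, closed, and convex. Each $f_i:\mathcal Z_i\to\mathbb R$ is lower semicontinuous, and $f_i-\frac{\mu_i}{2}\|\cdot\|^2$ is convex for some $\mu_i>0$. A saddle point exists. The parameters satisfy $\rho_i>0$ and $\gamma_i\ge0$.

In [1], the costs are smooth and

$$
\mathcal Y=\{y:\ n_a^\top B_ay\ge d_a\ \text{ for all }a\}. \tag{3.4}
$$

Here $a$ runs over finitely many pairs of an edge $\{i,j\}$ and a time $t$, and $B_ay=y_i^t-y_j^t$. The vector $n_a$ is a fixed unit normal, and $d_a>0$.

**Remark 3.2.** If the sets are polyhedral and the strongly convex costs are continuously differentiable, feasibility of (3.1) already gives a saddle point. A minimizer exists by strong convexity. Since all constraints are affine, Karush–Kuhn–Tucker (KKT) multipliers exist without a further constraint qualification [16, Chapter 12]. By convexity, the multiplier of $Pz=y$ satisfies (3.2) and (3.3).

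### 3.2. The synchronous iteration

From any $(z^0,y^0,\lambda^0)$, set

$$
z^{k+1}=\arg\min_{z\in\mathcal Z}\ f(z)+\tfrac12\|Pz-y^k+\lambda^k/\rho\|_\rho^2+\tfrac12\|z-z^k\|_\gamma^2, \tag{3.5}
$$

$$
y^{k+1}=\arg\min_{y\in\mathcal Y}\ \tfrac12\|Pz^{k+1}-y+\lambda^k/\rho\|_\rho^2, \tag{3.6}
$$

$$
\lambda^{k+1}=\lambda^k+\rho\,(Pz^{k+1}-y^{k+1}). \tag{3.7}
$$

Both minimizers exist and are unique, because the objectives are lower semicontinuous and strongly convex on closed convex sets. Step (3.5) separates over the agents. Step (3.6) is the copy step of [1] with proximal weight $\eta=0$, as in its Theorem 6.6.

## 4. Convergence analysis

### 4.1. Main result

For a saddle point $(z^\star,y^\star,\lambda^\star)$, define

$$
D^k=\tfrac12\|z^k-z^\star\|_\gamma^2+\tfrac12\|y^k-y^\star\|_\rho^2+\tfrac12\|\lambda^k-\lambda^\star\|_{1/\rho}^2 .
$$

**Theorem 4.1.** *Under Assumption 3.1, the iteration (3.5)–(3.7) has the following properties for every saddle point $(z^\star,y^\star,\lambda^\star)$.*

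*(i) For every $k\ge0$,*

$$
\begin{aligned}
D^k-D^{k+1}\ge{}&\|z^{k+1}-z^\star\|_\mu^2+\tfrac12\|z^{k+1}-z^k\|_\gamma^2+\tfrac12\|Pz^{k+1}-y^k\|_\rho^2\\
&+\langle\lambda^{k+1}-\lambda^\star,\,y^{k+1}-y^\star\rangle,
\end{aligned}\tag{4.1}
$$

*and the last term is nonnegative.*

*(ii) The sequence $(z^k,y^k,\lambda^k)$ converges to a saddle point $(z^\star,y^\star,\bar\lambda)$.*

The multiplier need not be unique, so $\bar\lambda$ may differ from $\lambda^\star$.

### 4.2. Consequences

The next two statements record the accompanying bounds and the stationarity conclusion of [1, Theorem 6.10].

**Corollary 4.2.** *Under Assumption 3.1, the right-hand sides of (4.1) sum to at most $D^0$, and $\|\lambda_i^k-\lambda_i^\star\|^2\le2\rho_iD^0$ for all $i$ and $k$. The residuals $Pz^k-y^k$ and the increments of $z^k$, $y^k$, and $\lambda^k$ are square-summable. In particular, they tend to zero.*

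**Corollary 4.3.** *Let Assumption 3.1 hold, let each $f_i$ be differentiable near $\mathcal Z_i$, and let $L$ be the linear part of $P$. Then*

$$
0\in\nabla f(z^\star)+L^\top\bar\lambda+N_{\mathcal Z}(z^\star),\qquad\bar\lambda\in N_{\mathcal Y}(y^\star). \tag{4.2}
$$

*Suppose also that $\mathcal Y$ is given by (3.4), and that $n_a=B_ay^\star/\|B_ay^\star\|$ for every halfspace active at $y^\star$. Then $z^\star$ is a KKT point for minimizing $f$ over $\mathcal Z$ subject to the disk constraints*

$$
g_a(z):=d_a^2-\|B_aPz\|^2\le0 .
$$

Alignment of the active normals is a hypothesis here. The iteration does not enforce it.

### 4.3. Proof roadmap

We move the primal solution to the origin and write the local objective as a function $\Phi_k$ with $\Phi_k(0)=D^k$. Its growth inequality at $0$ is (4.1). The projection inequality for the copy step gives the sign of the last term. In the limit, the same two inequalities become the saddle conditions (3.2) and (3.3).

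The table shows which steps of the earlier argument are removed.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Use the local step | Two variational inequalities and strong monotonicity of $\nabla f$ | Growth at a minimizer |
| Relate $D^k$ to $D^{k+1}$ | A residual substitution, three three-point identities, and a regrouping | $\Phi_k(0)=D^k$ and one square |
| Use the copy step | Projection inequality | Projection inequality |
| Identify the limit | Continuity of $\nabla f$ and vanishing increments | The inequalities already obtained, with no continuity of $f$ |

## 5. Conclusions

For exact synchronous updates with fixed normals, strongly convex costs, and a saddle point, convergence follows from comparing each local minimizer with the solution. The comparison also separates the roles of the two primal steps. Inequality (4.1) uses only the local step and the multiplier update, and it holds for any choice of $y^{k+1}$. Exact projection enters in the sign of its last term and in the limiting condition (3.3). An extension to another copy map would have to supply substitutes for these two facts.

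## Appendix A. The synchronous map

**Algorithm A.1** Agent-wise form of (3.5)–(3.7)

**Require:** $(z^0,y^0,\lambda^0)$, weights $\rho_i>0$ and $\gamma_i\ge0$, a fixed set $\mathcal Y$

**for** $k=0,1,\ldots$ **do**

1. For every $i$, let $z_i^{k+1}$ minimize $f_i(z_i)+\frac{\rho_i}{2}\|P_iz_i-y_i^k+\lambda_i^k/\rho_i\|^2+\frac{\gamma_i}{2}\|z_i-z_i^k\|^2$ over $\mathcal Z_i$.
2. Let $y^{k+1}$ be the projection of $Pz^{k+1}+\lambda^k/\rho$ onto $\mathcal Y$ in the norm $\|\cdot\|_\rho$.
3. For every $i$, set $\lambda_i^{k+1}=\lambda_i^k+\rho_i(P_iz_i^{k+1}-y_i^{k+1})$.

**end for**

## Appendix B. Proofs

### Appendix B.1. Growth at a minimizer

**Lemma B.1.** *Let $Q$ be a quadratic form, and let $\varphi$ be a real function on a convex set $C$ such that $\varphi-\frac12Q$ is convex. If $x^+$ minimizes $\varphi$ on $C$, then*

$$
\varphi(x)\ge\varphi(x^+)+\tfrac12Q(x-x^+)\qquad(x\in C).
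$$

*Proof.* The function $h=\varphi-\frac12Q(\cdot-x^+)$ is convex, since it differs from $\varphi-\frac12Q$ by an affine function. For $0<t\le1$,

$$
h(x^+)=\varphi(x^+)\le\varphi\big(x^++t(x-x^+)\big)\le(1-t)h(x^+)+th(x)+\tfrac{t^2}{2}Q(x-x^+).
$$

Subtract $h(x^+)$, divide by $t$, and let $t\downarrow0$. This gives $h(x)\ge h(x^+)$, which is the claim. □

### Appendix B.2. The Lyapunov function as an objective value

*Proof of Theorem 4.1(i).* Translate $z$ by $z^\star$ and $y$ by $y^\star$, and subtract a constant from $f$. Because $Pz^\star=y^\star$, the iteration keeps its form, and we may assume that $z^\star=0$, $y^\star=0$, $f(0)=0$, and $P$ is linear. Put

$$
u^k=(\lambda^k-\lambda^\star)/\rho,\qquad F(z)=f(z)+\langle\lambda^\star,Pz\rangle .
$$

By (3.2), the origin minimizes $F$ on $\mathcal Z$. Lemma B.1 therefore gives $F(z)\ge\frac12\|z\|_\mu^2$ on $\mathcal Z$.

Up to an additive constant, the objective in (3.5) is

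$$
\Phi_k(z)=F(z)+\tfrac12\|u^k\|_\rho^2+\langle u^k,Pz\rangle_\rho+\tfrac12\|Pz-y^k\|_\rho^2+\tfrac12\|z-z^k\|_\gamma^2 ,
$$

and $\Phi_k(0)=D^k$. With $Q(z)=\|Pz\|_\rho^2+\|z\|_\gamma^2+\|z\|_\mu^2$, the function $\Phi_k-\frac12Q$ is $f-\frac12\|\cdot\|_\mu^2$ plus an affine function. Hence Lemma B.1 gives

$$
\Phi_k(z)\ge\Phi_k(z^{k+1})+\tfrac12Q(z-z^{k+1})\qquad(z\in\mathcal Z). \tag{B.1}
$$

Take $z=0$ and collect terms:

$$
\begin{aligned}
D^k\ge{}&\Big[F(z^{k+1})+\tfrac12\|z^{k+1}\|_\mu^2\Big]+\tfrac12\|z^{k+1}-z^k\|_\gamma^2+\tfrac12\|Pz^{k+1}-y^k\|_\rho^2\\
&+\Big[\tfrac12\|z^{k+1}\|_\gamma^2+\tfrac12\|u^k+Pz^{k+1}\|_\rho^2\Big].
\end{aligned}
$$

The first bracket is at least $\|z^{k+1}\|_\mu^2$. By (3.7), $u^k+Pz^{k+1}=u^{k+1}+y^{k+1}$, so the second bracket equals $D^{k+1}+\langle u^{k+1},y^{k+1}\rangle_\rho$. This is (4.1).

By (3.6) and (3.7), $y^{k+1}$ is the $\|\cdot\|_\rho$-projection of $y^{k+1}+\lambda^{k+1}/\rho$ onto $\mathcal Y$. The projection inequality, which is Lemma B.1 for a squared distance, reads

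$$
\langle\lambda^{k+1},y-y^{k+1}\rangle\le0\qquad(y\in\mathcal Y). \tag{B.2}
$$

Taking $y=0$ gives $\langle\lambda^{k+1},y^{k+1}\rangle\ge0$, while (3.3) gives $\langle\lambda^\star,y^{k+1}\rangle\le0$. Thus the last term of (4.1) is nonnegative. □

### Appendix B.3. The limiting multiplier

*Proof of Theorem 4.1(ii).* Keep the coordinates of Appendix B.2. By (i), the nonnegative sequence $D^k$ is nonincreasing, so every term on the right of (4.1) tends to zero. Thus $z^k\to0$ and $Pz^{k+1}-y^k\to0$, whence $y^k\to0$. Since $D^k\le D^0$, some subsequence $u^{k_j}$ converges to a vector $\bar u$. Put $\bar\lambda=\lambda^\star+\rho\bar u$.

Fix $z\in\mathcal Z$ in (B.1), discard $F(z^{k+1})\ge0$ on the right, and let $k=k_j\to\infty$. The terms $\frac12\|\bar u\|_\rho^2$, $\frac12\|Pz\|_\rho^2$, and $\frac12\|z\|_\gamma^2$ appear on both sides and cancel. What remains is

$$
f(z)+\langle\bar\lambda,Pz\rangle=F(z)+\langle\bar u,Pz\rangle_\rho\ge\tfrac12\|z\|_\mu^2\ge0 .
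$$

Letting $k+1=k_j\to\infty$ in (B.2) gives $\langle\bar\lambda,y\rangle\le0$ for all $y\in\mathcal Y$. Hence $(0,0,\bar\lambda)$ is a saddle point.

Apply (i) to this saddle point. Its distance $D^k$ is nonincreasing and tends to zero along $k_j$, so it tends to zero. Therefore $\lambda^k\to\bar\lambda$. □

### Appendix B.4. Bounds and stationarity

*Proof of Corollary 4.2.* Summing (4.1) gives the first bound, and $D^k\le D^0$ gives the second. In particular, $z^k-z^\star$ and $Pz^{k+1}-y^k$ are square-summable. Since $Pz^\star=y^\star$, so is $y^k-y^\star$. The residuals and primal increments are fixed linear combinations of these errors at consecutive indices. Equation (3.7) then covers the multiplier increments. □

*Proof of Corollary 4.3.* The inclusions (4.2) are the first-order forms of (3.2) and (3.3) at $(z^\star,y^\star,\bar\lambda)$.

The conversion to disk multipliers is the one used in [1]. The normal cone of a polyhedron is generated by its active outward normals. Thus $\bar\lambda=-\sum_a\nu_aB_a^\top n_a$, where $\nu_a\ge0$ and $\nu_a=0$ for inactive halfspaces. Every disk constraint holds at $z^\star$, because $\|B_ay^\star\|\ge n_a^\top B_ay^\star\ge d_a$.

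For an active halfspace, alignment gives $B_ay^\star=d_an_a$. Hence $g_a(z^\star)=0$ and $\nabla g_a(z^\star)=-2d_aL^\top B_a^\top n_a$. With $\omega_a=\nu_a/(2d_a)\ge0$, (4.2) yields

$$
0\in\nabla f(z^\star)+\sum_a\omega_a\nabla g_a(z^\star)+N_{\mathcal Z}(z^\star),\qquad\omega_ag_a(z^\star)=0 .
$$

Together with feasibility, these are the KKT conditions of the disk program. □
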